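# Stable inconsistency and distance to ill-posedness of convex semi-infinite systems under arbitrary convex perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several blocks of constraints have disjoint solution sets when the system formed by all of them is inconsistent. With inexact data, one needs to know whether this inconsistency persists, and under how large an error. We study systems of arbitrarily many finite-valued convex inequalities in $\mathbb R^n$. The constraint functions may be replaced by any convex functions that are close to them on bounded sets, uniformly in the index. Goberna, Larriqueta and Vera de Serio gave a sufficient condition for stable inconsistency and proved it necessary under a uniform boundedness assumption. We give a necessary and sufficient condition that needs no such assumption, and we show that the dual set used in their condition does not determine stability in general. We also obtain exact formulas for the distance to ill-posedness when convex perturbations are measured by a weighted uniform norm on a convex body or, for weights of at least linear growth, on the whole space. As an application, we characterize the stably empty intersections of finitely many nonempty solution sets.

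*MSC:* 49K40; 90C25; 90C34

*Keywords:* Convex inequality systems; Stability theory; Distance to ill-posedness; Semi-infinite programming

## 1. Introduction

The constraints of an optimization model often come in blocks, each of them feasible. If the blocks have no common solution, the cause may be the model itself or an error in its data. To tell these cases apart one has to describe the systems that remain inconsistent under small perturbations, and to measure the least perturbation that restores consistency. This paper does both for convex systems.

Let $\Gamma$ be the set of convex functions $f:\mathbb R^n\to\mathbb R$, and let $T\ne\emptyset$ be an arbitrary set. We denote by $Y$ the space of systems $y=\{f_t(x)\le0,\ t\in T\}$ with $f_t\in\Gamma$, and we put $F:=\sup_{t}f_t$. Fix a norm on $\mathbb R^n$ and let $B_k$ be the closed ball of radius $k$ about the origin. As in [6,8], the distance from $y$ to $\tilde y=\{g_t(x)\le 0,\ t\in T\}$ is

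$$
\rho(y,\tilde y):=\sup_{t\in T}\sum_{k=1}^\infty2^{-k}\varphi\big(\delta_k(f_t,g_t)\big),
$$

where $\delta_k(f,g):=\max_{B_k}|f-g|$ and $\varphi(s):=s/(1+s)$.

We write $Y^c$ and $Y^i$ for the sets of consistent and inconsistent systems. The set $Y^s$ consists of the *strongly inconsistent* systems, those with a finite inconsistent subsystem. A system is *stably inconsistent* if it lies in $\operatorname{int}Y^i$, *stably strongly inconsistent* if it lies in $\operatorname{int}Y^s$, and *ill-posed* if it lies in $\operatorname{bd}Y^c$. The tangents of the constraints are recorded in the sets

$$
D_k(y):=\{(u,\,u'z-f_t(z)) : t\in T,\ z\in B_k,\ u\in\partial f_t(z)\},\qquad D(y):=\bigcup_{k}D_k(y).
$$

Goberna, Larriqueta and Vera de Serio [6, Theorem 6] proved that

$$
(0_n,-1)\in\operatorname{int}\operatorname{cone}D(y)\tag{S}
$$

implies $y\in\operatorname{int}Y^s$. They proved the converse when each conjugate $f_t^*$ is bounded below. They also showed that $y\in\operatorname{int}Y^i$ implies (S) when the $f_t^*$ are uniformly bounded below. Since $\inf f_t^*=-f_t(0_n)$, the first hypothesis always holds, and the second means $F(0_n)<+\infty$. Their theorem thus leaves open the description of $\operatorname{int}Y^i$ for unbounded families of constraints.

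The distance to ill-posedness goes back to Renegar [9]. Cánovas, López, Parra and Toledo determined it for linear semi-infinite systems [2], and later for convex systems under *affine* perturbations [3]. Ioffe [7] studied the distance to infeasibility under linear perturbations. General convex perturbations of *consistent* systems are treated in [1,5,8]. To our knowledge, neither the stably inconsistent systems nor their distance to consistency has been determined for general convex perturbations.

Our main result (Theorem 6) states that, for every $y\in Y$,

$$
y\in\operatorname{int}Y^i\iff\text{(S) holds, or }(0_n,-1)\in0^+\big(\operatorname{cl}\operatorname{conv}D_k(y)\big)\text{ for some }k,
$$

where $0^+$ denotes the recession cone. The restriction to a ball is essential. We exhibit two systems with the same set $D(y)$, only one of which is stably inconsistent. The other stays inconsistent under every bounded affine perturbation, so the affine theory does not answer the question.

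The criterion comes from an exact formula (Theorem 3). In its simplest case, if errors are measured uniformly on a convex body $K$, the distance from $y$ to $Y^c$ equals

$$
\inf_{x\in\mathbb R^n}\ \sup_{t\in T}\ \sup\Big\{\frac{f_t(z)-\alpha f_t(w)}{1+\alpha} : w,z\in K,\ \alpha\in[0,1],\ z=\alpha w+(1-\alpha)x\Big\}.
$$

For the metric $\rho$ itself we obtain an exact but less explicit expression.

Section 2 collects notation and facts on linear systems. Section 3 computes the distances. Section 4 compares them, with a sharp constant, to those of truncated linearizations, and deduces the stability criteria. Section 5 treats intersections.

## 2. Preliminaries

We write $[s]_+:=\max\{s,0\}$, $\mathbb N:=\{1,2,\dots\}$, $\|\cdot\|_*$ for the dual norm, and $\operatorname{cone}$ for the convex conical hull. For $\emptyset\ne J\subset T$, the subsystem of $y$ indexed by $J$ is $y_J$. A vector $\xi\neq0_n$ is a *direction of recession* of $f$ if $f(w+\lambda\xi)\le f(w)$ for all $w$ and all $\lambda\ge0$.

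We use the following facts from [10].

- **(R1)** A convex function $G$ that is finite on a nonempty open set is proper, and $\operatorname{cl}G$ is the supremum of its affine minorants. Moreover $\operatorname{cl}G(z)=\lim_{\theta\downarrow0}G((1-\theta)z+\theta c)$ for every $z$ and every $c\in\operatorname{int}\operatorname{dom}G$ (Theorems 7.2, 7.5 and 12.1).
- **(R2)** If a closed proper convex function is bounded above on a half-line, the direction of that half-line is a direction of recession. A function of this kind with no direction of recession has compact level sets (Theorems 8.4, 8.6 and 8.7).
- **(R3)** The recession cone of a nonempty closed convex set is the polar of the domain of its support function (Corollary 14.2.1).
- **(R4)** The subgradients of $f\in\Gamma$ are bounded on compact sets (Theorem 24.7).

We also use Steinitz's theorem (see [4]): a set that positively spans a $d$-dimensional space has a subset of at most $2d$ elements that does so.

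It is convenient to treat points and directions together. Put

$$
V:=(\mathbb R^n\times\mathbb R_+)\setminus\{0_{n+1}\},\qquad\Sigma:=\{(\xi,\tau)\in V:\|\xi\|+\tau=1\}.
$$

We say that $v=(\xi,\tau)\in V$ *solves* $g\in\Gamma$ if either $\tau>0$ and $g(\xi/\tau)\le0$, or $\tau=0$ and $\xi$ is a direction of recession of $g$. Each $f_t$ is the supremum of its tangents, so

$$
v\text{ solves every }f_t\iff u'\xi\le b\tau\ \text{ for all }(u,b)\in D(y).\tag{1}
$$

Linearization by the tangents at the points of a bounded set is also used in [1], for consistent inequalities. For $k>0$ define

$$
h_k(\xi,\tau):=\sup_{(u,b)\in D_k(y)}(u'\xi-b\tau),\qquad F_k(x):=h_k(x,1),\qquad N_k(\xi,\tau):=\max\{\|\xi\|/k,\ |\tau|\}.
$$

Thus $F_k\le F$, with equality on $B_k$. We also put

$$
\mu_k(y):=\inf_{x\in\mathbb R^n}\frac{[F_k(x)]_+}{N_k(x,1)},\qquad\mu_k^s(y):=\min_{v\in V}\frac{[h_k(v)]_+}{N_k(v)}.
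$$

The minimum exists because $h_k$ is lower semicontinuous and $v$ may be restricted to the compact set $\Sigma$. The next lemma belongs to the linear theory of [2]. We include its short proof.

**Lemma 1.** *Let $H_k:=\operatorname{conv}D_k(y)+\mathbb R_+(0_n,1)$.*

(i) *For $\varepsilon>0$, we have $\mu_k^s(y)\ge\varepsilon$ if and only if $\{(u,b):k\|u\|_*+|b|\le\varepsilon\}\subset\operatorname{cl}H_k$.*

(ii) *If $F_k\equiv+\infty$, then $\mu_k(y)=+\infty$. Otherwise $\mu_k(y)=\mu_k^s(y)$.*

(iii) *$F_k\equiv+\infty$ if and only if $(0_n,-1)\in0^+(\operatorname{cl}\operatorname{conv}D_k(y))$.*

**Proof.** (i) Compare support functions at $(\xi,-\tau)$. That of the ball is $\varepsilon N_k(\xi,\tau)$. That of $H_k$ is $h_k(\xi,\tau)$ if $\tau\ge0$, and $+\infty$ otherwise.

(ii) The first assertion and the inequality $\mu_k\ge\mu_k^s$ are clear. Suppose $F_k(x_0)<+\infty$. For $v\in V$ and $\theta>0$, the vector $v_\theta:=v+\theta(x_0,1)$ has a positive last coordinate, and $h_k(v_\theta)\le h_k(v)+\theta F_k(x_0)$. Letting $\theta\downarrow0$ gives $\mu_k\le[h_k(v)]_+/N_k(v)$.

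(iii) By (R3), the inclusion says that $h_k(\xi,\tau)<+\infty$ implies $\tau\le0$. □

## 3. Distance to ill-posedness

Throughout this section $K$ is either $\mathbb R^n$ or a convex body, that is, a compact convex set with nonempty interior. The weight $\omega\in\Gamma$ satisfies $\omega(x)\ge c_0(1+\|x\|)$ on $K$ for some $c_0>0$. For compact $K$ this just says that $\omega>0$ on $K$. We put

$$
\|f\|_{K,\omega}:=\sup_{z\in K}\frac{|f(z)|}{\omega(z)},\qquad\sigma(y,\tilde y):=\sup_{t\in T}\|f_t-g_t\|_{K,\omega}\in[0,+\infty],
$$

and

$$
r(y):=\sigma(y,Y^c),\qquad r^s(y):=\sigma(y,Y\setminus Y^s)\le r(y).
$$

The *distance to ill-posedness* is $r(y)$ if $y$ is inconsistent, and $\sigma(y,Y^i)$ if $y$ is consistent.

When $K=B_k$ and $\omega\equiv1$ we write $\sigma_k$, $r_k$ and $r_k^s$. With $\varphi(+\infty):=1$, the monotonicity of $\delta_k$ in $k$ gives

$$
2^{1-k}\varphi(\sigma_k)\le\rho\le\varphi(\sigma_k)+2^{-k},\qquad k\in\mathbb N.
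$$

Consequently, for every $A\subset Y$,

$$
y\in\operatorname{int}A\iff\sigma_k(y,Y\setminus A)>0\text{ for some }k\in\mathbb N.\tag{2}
$$

A *chord* for $v=(\xi,\tau)\in V$ is a triple $(w,z,\alpha)$ with $w,z\in K$ and $\alpha\ge0$ such that

$$
z=\alpha w+\lambda\xi,\qquad\alpha=1-\lambda\tau\qquad\text{for some }\lambda\ge0.
$$

For $v=(x,1)$ this says that $z=\alpha w+(1-\alpha)x$ with $\alpha\in[0,1]$. For $f\in\Gamma$ define

$$
\Delta(f;v):=\sup\Big\{\frac{f(z)-\alpha f(w)}{\omega(z)+\alpha\omega(w)} : (w,z,\alpha)\text{ is a chord for }v\Big\}.
$$

Taking $\lambda=0$ shows that $\Delta\ge0$. Also, $\Delta(f;v)$ is unchanged when $v$ is multiplied by a positive number. For $\tau=0$ the quotient is of the kind found in the classical error formula for weighted isotone approximation [11]. That formula suggested the next lemma, in which the approximant must also be convex and finite on $\mathbb R^n$.

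**Lemma 2.** *Let $f\in\Gamma$.*

(i) *For every $v\in V$, $\ \Delta(f;v)=\inf\{\|f-g\|_{K,\omega}: g\in\Gamma,\ v\text{ solves }g\}$.*

(ii) *$\Delta(f;\cdot)$ is lower semicontinuous on $V$.*

**Proof.** (i) Suppose that $v$ solves $g$ and $\|f-g\|_{K,\omega}\le\varepsilon$. Every chord satisfies $g(z)\le\alpha g(w)$, so

$$
f(z)-\varepsilon\omega(z)\le g(z)\le\alpha g(w)\le\alpha\big(f(w)+\varepsilon\omega(w)\big).
$$

Hence $\Delta(f;v)\le\varepsilon$.

Conversely, let $\varepsilon:=\Delta(f;v)<+\infty$, and consider the convex set

$$
E:=\{(w,\beta):w\in K,\ \beta\ge f(w)+\varepsilon\omega(w)\}.
$$

Put $E':=\operatorname{conv}(E\cup\{(\xi/\tau,0)\})$ if $\tau>0$, and $E':=E+\mathbb R_+(\xi,0)$ if $\tau=0$. In both cases $E'$ is convex. It consists of the points $(\alpha w+\lambda\xi,\alpha\beta)$ with $(w,\beta)\in E$, $\lambda\ge0$ and $\alpha=1-\lambda\tau\ge0$. The function $G(z):=\inf\{\beta:(z,\beta)\in E'\}$ is therefore convex, and the definition of $\varepsilon$ gives

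$$
f-\varepsilon\omega\le G\le f+\varepsilon\omega\quad\text{on }K.\tag{3}
$$

Moreover $G(\xi/\tau)\le0$ if $\tau>0$, and $G$ is nonincreasing in the direction $\xi$ if $\tau=0$. If $K=\mathbb R^n$, take $g:=G$.

Now let $K$ be compact, and fix $c\in\operatorname{int}K$ and $\varepsilon'>\varepsilon$. By (3), (R1) and the continuity of $f-\varepsilon\omega$, we have $\operatorname{cl}G\ge f-\varepsilon\omega$ on $K$. Hence for each $z\in K$ there is an affine function $\ell\le G$ with $\ell(z)>f(z)-\varepsilon'\omega(z)$. By compactness, the maximum $g\in\Gamma$ of finitely many of these functions satisfies

$$
f-\varepsilon'\omega\le g\le f+\varepsilon\omega\quad\text{on }K.
$$

If $\tau>0$, then $g(\xi/\tau)\le G(\xi/\tau)\le0$. If $\tau=0$, each $\ell$ is bounded above by $G(c)$ on $c+\mathbb R_+\xi$, so it is nonincreasing in the direction $\xi$. In both cases $v$ solves $g$. Let $\varepsilon'\downarrow\varepsilon$.

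(ii) Given a chord $(w,z,\alpha)$ with parameter $\lambda$, a point $c\in\operatorname{int}K$ and $\theta>0$, put

$$
w_\theta:=\frac{\alpha w+\theta c}{\alpha+\theta},\qquad z_\theta:=\frac{z+\theta c}{1+\theta},\qquad\alpha_\theta:=\frac{\alpha+\theta}{1+\theta}.
$$

This is a chord for $v$ with parameter $\lambda/(1+\theta)$. Its quotient tends to the original one as $\theta\downarrow0$. This holds also when $\alpha=0$, since then $w_\theta=c$ and $\alpha_\theta\to0$.

So the supremum defining $\Delta$ may be restricted to chords with $\alpha>0$ and $z\in\operatorname{int}K$. For such a chord, keep $w$ and $\lambda$ fixed and let $v$ vary slightly in $V$. The resulting triple is still a chord, and its quotient depends continuously on $v$. Lower semicontinuity follows. □

**Theorem 3.** *Let $y\in Y$ and $\Phi(v):=\sup_{t\in T}\Delta(f_t;v)$. Then:*

(i) $r(y)=\inf_{x\in\mathbb R^n}\Phi(x,1)$.

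(ii) $r^s(y)=\min_{v\in V}\Phi(v)=\sup\{r(y_J):\emptyset\ne J\subset T\text{ finite}\}$.

(iii) *If $F$ is finite at some point of $K$, then $r(y)=r^s(y)$.*

(iv) $\sigma(y,Y^i)=\sup_{z\in K}[-F(z)]_+/\omega(z)$.

**Proof.** (i) If $x$ is a solution of $\tilde y$, then $\sigma(y,\tilde y)\ge\Phi(x,1)$ by Lemma 2(i). If $\Phi(x,1)<\varepsilon$, the same lemma gives, for each $t$, a function $g_t\in\Gamma$ with $g_t(x)\le0$ and $\|f_t-g_t\|_{K,\omega}\le\varepsilon$.

(ii) The minimum exists by Lemma 2(ii) and the compactness of $\Sigma$. Let $m$ denote the supremum over $J$. All finite subsystems of a system outside $Y^s$ are consistent, so $m\le r^s(y)$.

If $m<\varepsilon$, then by (i) the compact sets $\{v\in\Sigma:\Delta(f_t;v)\le\varepsilon\}$, $t\in T$, have the finite intersection property. Hence $\min\Phi\le m$.

It remains to prove $r^s(y)\le\min\Phi$. Let $\Phi(v)<\varepsilon$ with $v=(\xi,\tau)$. Choose functions $g_t$ solved by $v$ with $\|f_t-g_t\|_{K,\omega}\le\varepsilon$. If $\tau>0$, they form a consistent system and we are done. If $\tau=0$, put $g_t^\eta(x):=g_t(x)-\eta\,\xi'x$ for $\eta>0$. For any $x_0$ and $\lambda\ge0$,

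$$
g_t^\eta(x_0+\lambda\xi)\le g_t(x_0)-\eta\,\xi'x_0-\lambda\eta\,\xi'\xi.\tag{4}
$$

Thus every finite subsystem of $\{g_t^\eta(x)\le0,\ t\in T\}$ is consistent. The growth of $\omega$ ensures that $x\mapsto\xi'x$ has finite $\|\cdot\|_{K,\omega}$-norm. Letting $\eta\downarrow0$ gives $r^s(y)\le\varepsilon$.

(iii) In the preceding argument take $x_0\in K$ with $F(x_0)<+\infty$. Then $\sup_tg_t(x_0)\le F(x_0)+\varepsilon\omega(x_0)<+\infty$, so (4) shows that the whole perturbed system is consistent. Hence $r(y)\le\min\Phi=r^s(y)$.

(iv) Let $e$ be the right-hand side. If $\tilde y\in Y^i$ and $z\in K$, then $g_t(z)>0$ for some $t$. This gives $\sigma(y,\tilde y)\ge-F(z)/\omega(z)$, so $\sigma(y,Y^i)\ge e$.

If $e<\varepsilon$, then $F+\varepsilon\omega>0$ on $K$. For $K=\mathbb R^n$, the functions $f_t+\varepsilon\omega$ form an inconsistent system at distance $\varepsilon$ from $y$. For compact $K$, there is a finite set $J$ such that $p:=\max_{t\in J}f_t+\varepsilon\omega$ is positive on $K$. By (R4), let $L$ bound the dual norms of the subgradients of $p$ on $K$. Put

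$$
g_t:=f_t+\varepsilon\omega+(L+1)\,d(\cdot,K).
$$

This system is at distance $\varepsilon$ from $y$. The subgradient inequality at a nearest point of $K$ gives

$$
\max_{t\in J}g_t\ge\min_Kp+d(\cdot,K)>0,\tag{5}
$$

so it is inconsistent. □

**Remark 1.** Take $K=\mathbb R^n$ and $\omega(x)=N(x,1)$, where $N$ is a norm on $\mathbb R^{n+1}$. On affine functions, $\|\cdot\|_{K,\omega}$ is then the dual norm of the coefficient vector. Every chord for $(x,1)$ satisfies

$$
f(z)-\alpha f(w)\le\lambda f(x),\qquad\lambda\omega(x)\le\omega(z)+\alpha\omega(w),
$$

with equalities when $\alpha=0$. Therefore $r(y)=\inf_x[F(x)]_+/N(x,1)$. This value is approached by subtracting a common affine function from all the constraints. So Theorem 3 contains the distance to consistency under affine perturbations studied in [2,3].

For linear systems under linear perturbations, the distance to consistency either equals the distance to the complement of $Y^s$ or is infinite (see [2] and Lemma 1(ii)). This alternative fails for convex perturbations on a ball.

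**Example 1.** In $\mathbb R^2$ with the maximum norm, let $y$ consist of the constraints

$$
f_j(x):=[1+j(x_2-1)]_+\le0,\qquad\hat f_j(x):=j(2-x_2)\le0,\qquad j\in\mathbb N.
$$

We show that $r_1^s(y)=0$ and $r_1(y)=1/2$. The first equality holds because $(1,0)$ is a common direction of recession.

If $x_2<2$, a chord for $(x,1)$ with $w=0_2$ and small $\lambda>0$ gives $\hat f_j(z)-\alpha\hat f_j(w)=\lambda\hat f_j(x)\to+\infty$. If $x_2\ge2$, take $z=(0,1)$ and $w=z-\theta(x-z)$ with small $\theta>0$. Then $f_j(z)=1$, and $f_j(w)=0$ for large $j$. Hence $\Phi(x,1)\ge1/2$ for all $x$.

Finally, replacing every $f_j$ by $1/2-\eta x_2$, with $\eta>0$, gives a consistent system within $\sigma_1$-distance $1/2+\eta$ of $y$.

The envelope construction also yields the distance in the metric $\rho$. Let $\kappa(z)$ be the least $k\in\mathbb N$ with $z\in B_k$. Let $P(f,x)$ be the set of nondecreasing sequences $(\varepsilon_k)\subset\mathbb R_+$ such that

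$$
f(z)-\sum_{i\ge1}\alpha_if(w_i)\le\varepsilon_{\kappa(z)}+\sum_{i\ge1}\alpha_i\varepsilon_{\kappa(w_i)}
$$

for every finite convex combination $z=\alpha_0x+\sum_{i\ge1}\alpha_iw_i$.

**Proposition 4.** *For every $y\in Y$,*

$$
\rho(y,Y^c)=\inf_{x\in\mathbb R^n}\ \sup_{t\in T}\ \inf_{(\varepsilon_k)\in P(f_t,x)}\ \sum_{k=1}^\infty2^{-k}\varphi(\varepsilon_k).
$$

**Proof.** If $g\in\Gamma$ and $g(x)\le0$, convexity shows that $(\delta_k(f,g))_k\in P(f,x)$.

Conversely, let $(\varepsilon_k)\in P(f,x)$. Define $g(z)$ as the infimum of $\sum_{i\ge1}\alpha_i(f(w_i)+\varepsilon_{\kappa(w_i)})$ over all the above representations of $z$. Then $g$ is convex, $g(x)\le0$, and $|g(z)-f(z)|\le\varepsilon_{\kappa(z)}$ for all $z$. So $g\in\Gamma$ and $\delta_k(f,g)\le\varepsilon_k$ for all $k$. Apply both observations to each $f_t$. □

## 4. Stability of inconsistent convex systems

We first compare the distances of Section 3 with those of the truncated linearization, which Lemma 1 describes in dual terms. The comparison involves no Lipschitz constant of the constraints. This is what allows us to handle unbounded families.

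**Theorem 5.** *For every $y\in Y$ and $k>0$,*

$$
r_k(y)\le\mu_k(y)\le r_{3k}(y),\qquad r_k^s(y)\le\mu_k^s(y)\le r_{3k}^s(y).
$$

*In neither chain can $3$ be replaced by a smaller constant.*

**Proof.** Let $\Phi_k$ be the function $\Phi$ for $K=B_k$ and $\omega\equiv1$. Fix $v=(\xi,\tau)\in V$ and put $N:=N_k(v)$. By Theorem 3, it suffices to prove

$$
\Phi_k(v)\le[h_k(v)]_+/N\le\Phi_{3k}(v).\tag{6}
$$

If $\ell(x)=u'x-b$, then every chord for $v$ satisfies

$$
\ell(z)-\alpha\ell(w)=\lambda(u'\xi-b\tau).\tag{7}
$$

Take a chord in $B_k$, and let $\ell$ be a tangent of $f_t$ at $z$. By (7), $f_t(z)-\alpha f_t(w)\le\lambda(u'\xi-b\tau)$. Moreover $\lambda\tau\le1$ and $\lambda\|\xi\|=\|z-\alpha w\|\le k(1+\alpha)$, so $\lambda N\le1+\alpha$. This proves the first inequality in (6).

For the second, let $\ell$ be a tangent of $f_t$ at some $w\in B_k$. Put

$$
\lambda:=\frac2{N+\tau},\qquad\alpha:=1-\lambda\tau,\qquad z:=\alpha w+\lambda\xi.
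$$

Then $\alpha\in[0,1]$, $1+\alpha=\lambda N$, and

$$
\|z\|\le\alpha k+\lambda Nk=(1+2\alpha)k\le3k.
$$

So $(w,z,\alpha)$ is a chord in $B_{3k}$. Since $f_t(w)=\ell(w)$ and $f_t(z)\ge\ell(z)$, (7) yields

$$
\Phi_{3k}(v)\ge\frac{f_t(z)-\alpha f_t(w)}{1+\alpha}\ge\frac{u'\xi-b\tau}{N}.
$$

Take the supremum over $(u,b)\in D_k(y)$ and recall that $\Phi_{3k}\ge0$.

For sharpness, let $n=1$ and consider the single constraint $f(x)=\max\{k,|x|\}$. Then $F_k=f$ and $\mu_k=\mu_k^s=k$. For $k\le m<3k$, Theorem 3 gives $r_m=r_m^s\le\Phi_m(1,0)=(m-k)/2<k$. □

In the next theorem, the equivalence of (a) and (b) in part (i) is that of [6, Theorem 6], whose hypothesis is automatic, as noted in Section 1. Conditions (c) and (d) of that part follow from it by classical convexity arguments. Part (ii) settles the case left open in [6].

**Theorem 6.** *Let $y\in Y$.*

(i) *The following statements are equivalent:*

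- (a) *$y$ is stably strongly inconsistent;*
- (b) *condition (S) holds;*
- (c) *$y$ is inconsistent and the functions $f_t$ have no common direction of recession;*
- (d) *some subsystem of $y$ with at most $2n+1$ constraints is stably inconsistent.*

*The number $2n+1$ cannot be reduced in general.*

(ii) *The following statements are equivalent:*

- (a) *$y$ is stably inconsistent;*
- (b) *there are $k\in\mathbb N$ and $\varepsilon>0$ such that $F_k(x)\ge\varepsilon(1+\|x\|)$ for all $x$;*
- (c) *(S) holds, or $(0_n,-1)\in0^+(\operatorname{cl}\operatorname{conv}D_k(y))$ for some $k\in\mathbb N$.*

(iii) *The sets $Y^i$ and $\operatorname{int}Y^s$ have the same closure, namely the set of systems with $F\ge0$. Hence $y$ is ill-posed if and only if $F\ge0$ and (ii)(c) fails.*

**Proof.** (i) By (2) and Theorem 5, (a) holds if and only if $\mu_k^s(y)>0$ for some $k$. This means that one of the decreasing compact sets $\{v\in\Sigma:h_k(v)\le0\}$ is empty. So (a) is equivalent to the following statement:

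$$
\text{no }(\xi,\tau)\in V\text{ satisfies }u'\xi\le b\tau\text{ for all }(u,b)\in D(y).\tag{8}
$$

By (1), statement (8) is (c). By the separation theorem, (S) fails if and only if some nonzero vector $(\xi,-\tau)$ has nonpositive inner product with every element of $D(y)$ and nonnegative inner product with $(0_n,-1)$. So (8) is also equivalent to (b).

Clearly (d) implies (a). Assume (b). By Carathéodory's theorem,

$$
(0_n,-1)=\sum_{i=0}^m\lambda_i(u_i,b_i),
$$

with all $\lambda_i>0$ and linearly independent $(u_i,b_i)\in D(y)$. The span of these $m+1$ vectors contains $(0_n,1)$, so $M:=\operatorname{span}\{u_i\}$ has dimension $m$. Since $\sum\lambda_iu_i=0_n$, the $u_i$ positively span $M$.

By (S), the first components of the elements of $D(y)$ positively span $\mathbb R^n$. Apply Steinitz's theorem in $\mathbb R^n/M$. We obtain a set $D'\subset D(y)$, with at most $m+1+2(n-m)\le2n+1$ elements, such that $(0_n,-1)\in\operatorname{cone}D'$ and the first components of $D'$ positively span $\mathbb R^n$.

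Suppose that $\tau\ge0$ and $u'\xi\le b\tau$ on $D'$. The first property of $D'$ forces $\tau=0$, and the second then forces $\xi=0_n$. Choose one constraint generating each element of $D'$. The resulting subsystem satisfies (8), so it is stably inconsistent. This proves (d).

The system $\{1\le0;\ \pm x_i\le0,\ i=1,\dots,n\}$ satisfies (c), and none of its proper subsystems does. Hence $2n+1$ is optimal.

(ii) By (2) and Theorem 5, (a) holds if and only if $\mu_k(y)>0$ for some $k$. This is (b), because $N_k(x,1)$ and $1+\|x\|$ are comparable for fixed $k$.

By Lemma 1(ii), $\mu_k(y)>0$ if and only if $\mu_k^s(y)>0$ or $F_k\equiv+\infty$. We saw in (i) that the first alternative holds for some $k$ exactly when (S) holds. Lemma 1(iii) identifies the second alternative.

(iii) By (2) and Theorem 3(iv), $y\in\operatorname{cl}Y^i$ if and only if $F\ge0$. Suppose $F\ge0$. For every $k$ and $\varepsilon>0$, the proof of Theorem 3(iv) gives a system at $\sigma_k$-distance $\varepsilon$ from $y$ that satisfies (5). That system satisfies (i)(c), so it belongs to $\operatorname{int}Y^s$. Hence $y\in\operatorname{cl}\operatorname{int}Y^s$. Finally, $\operatorname{bd}Y^c=\operatorname{cl}Y^i\setminus\operatorname{int}Y^i$. □

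**Corollary 7.** *Suppose that $F\not\equiv+\infty$. Then $y$ is stably inconsistent if and only if (S) holds, and this happens if and only if $F$ has bounded level sets and $\min F>0$. In that case $r_k(y)=r_k^s(y)=\min F$ for all large $k$.*

**Proof.** Since $F_k\le F$, the second alternative in Theorem 6(ii)(c) is excluded. By (R2), the directions of recession of $F$ are the common directions of recession of the $f_t$. The equivalences now follow from Theorem 6(i) and (R2).

Let $m:=\min F=F(x_0)>0$, and take $k$ such that $\{F\le3m\}\subset\operatorname{int}B_k$. If $x\in B_k$, chords with $\alpha=0$ give $\Phi_k(x,1)\ge F(x)\ge m$. If $x\notin B_k$, take $w=x_0$, $z\in[x_0,x]\cap\operatorname{bd}B_k$, and $t$ with $f_t(z)>3m$. Then

$$
\Phi_k(x,1)\ge\frac{3m-\alpha m}{1+\alpha}\ge m.
$$

So $r_k(y)\ge m$. Subtracting $m$ from every constraint gives $r_k(y)\le m$. Theorem 3(iii) completes the proof. □

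The next example shows that, in general, no condition on $D(y)$ and $F$ alone can characterize stable inconsistency.

**Example 2.** Let $n=1$ and $T=\mathbb N\times\mathbb R$. Consider

$$
y=\{je^{-x}\le0,\ (j,z)\in T\},\qquad\tilde y=\{je^{-z}(1+z-x)\le0,\ (j,z)\in T\}.
$$

The constraints of $\tilde y$ are the tangents of those of $y$. Hence $D(y)=D(\tilde y)$, and both supremum functions are identically $+\infty$. Condition (S) fails for both systems, since $\xi=1$ is a common direction of recession.

The system $\tilde y$ is linear, so all its functions $F_k$ are identically $+\infty$. It is therefore stably inconsistent. For $y$ we have $F_k(k+1)=0$ for every $k$, so $y$ is ill-posed. Nevertheless, adding to the constraints of $y$ any affine functions with uniformly bounded coefficients leaves $F\equiv+\infty$, and so leaves $y$ inconsistent.

## 5. Intersection of solution sets

Let $y^1,\dots,y^p$ be convex systems in $\mathbb R^n$ with solution sets $C_1,\dots,C_p$. We denote by $F^i$, $F_k^i$ and $\Phi^i$ the functions attached to $y^i$. Following [6], the empty (or nonempty) intersection of the $C_i$ is called *stable* if it remains empty (or nonempty) under all sufficiently $\rho$-small convex perturbations of the $p$ systems.

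Part (i) of the next theorem removes the boundedness assumption from [6, Proposition 9] when the blocks are consistent. For arbitrary blocks, Theorem 6(ii) applies directly to their union. Part (ii) is the strong Slater criterion of [8], included for completeness.

**Theorem 8.** *Suppose that every $C_i$ is nonempty.*

(i) *If $\bigcap_iC_i=\emptyset$, the empty intersection is stable if and only if*

$$
\bigcap_{i=1}^p0^+C_i=\{0_n\}\qquad\text{or}\qquad\bigcap_{i=1}^p\operatorname{dom}F_k^i=\emptyset\ \text{ for some }k\in\mathbb N.
$$

*For $K$ and $\omega$ as in Section 3, its distance to ill-posedness is $\inf_x\max_i\Phi^i(x,1)$.*

(ii) *If $\bigcap_iC_i\ne\emptyset$, the nonempty intersection is stable if and only if $\max_iF^i(x)<0$ for some $x$. Its distance to ill-posedness is $\sup_{z\in K}[-\max_iF^i(z)]_+/\omega(z)$.*

**Proof.** Let $y$ be the disjoint union of the systems. Its solution set is $\bigcap_iC_i$. Its functions $F$, $F_k$ and $\Phi$ are the maxima of those of the blocks, and the distance between two unions is the maximum of the distances between their blocks.

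Since $C_i\ne\emptyset$, (R2) shows that the nonzero elements of $0^+C_i$ are the common directions of recession of the constraints of $y^i$. Also, $F_k\equiv+\infty$ exactly when $\bigcap_i\operatorname{dom}F_k^i=\emptyset$. Now apply Theorems 3 and 6 and Lemma 1(iii). □

The first alternative in (i) depends only on the sets, while the second depends on their representations.

**Corollary 9.** *Let $C_1,\dots,C_p\subset\mathbb R^n$ be nonempty closed convex sets with empty intersection.*

(i) *The empty intersection is stable for all representations of these sets by convex systems if and only if $\bigcap_i0^+C_i=\{0_n\}$.*

(ii) *There are always countable linear representations for which it is stable under convex perturbations.*

**Proof.** (i) Sufficiency follows from Theorem 8. For necessity, represent $C_i$ by the single constraint $d(x,C_i)\le0$. Then $\operatorname{dom}F_k^i=\mathbb R^n$ for all $i$ and $k$, so the second alternative fails.

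(ii) Write $C_i=\{x:a_{il}'x\le b_{il},\ l\in\mathbb N\}$ and use the constraints $j(a_{il}'x-b_{il})\le0$, $j,l\in\mathbb N$. Then $\operatorname{dom}F_k^i=C_i$, so the second alternative holds. □

Two solution sets may be at a positive distance, remain disjoint under all bounded affine perturbations, and still fail to be stably disjoint.

**Example 3.** In $\mathbb R^2$ with the maximum norm, let

$$
y^1=\{j(1+e^{-x_1}-x_2)\le0,\ j\in\mathbb N\},\qquad y^2=\{jx_2\le0,\ j\in\mathbb N\}.
$$

The sets $C_1$ and $C_2$ are at distance $1$. Since $\max\{F^1,F^2\}\equiv+\infty$, no affine perturbation with uniformly bounded coefficients makes them meet.

However, $(1,0)\in0^+C_1\cap0^+C_2$. Moreover, at the point $(k+1+e^k,0)$, the tangent of the $j$th constraint of $y^1$ at $z\in B_k$ takes the value

$$
j\big(1+e^{-z_1}(z_1-k-e^k)\big)\le j\big(1-e^{k-z_1}\big)\le0.
$$

This point therefore lies in $\operatorname{dom}F_k^1\cap\operatorname{dom}F_k^2$. By Theorem 8, arbitrarily small convex perturbations produce a nonempty intersection.
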